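\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yes}{\mathsf{y}}
\newcommand{\no}{\mathsf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\preceq}
\newcommand{\di}{\Diamond}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Finite Characterizations of Secrecy in\\ Finite-State Asynchronous Adversarial Systems}
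\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and O'Neill showed that an agent with perfect recall maintains run-based probabilistic secrecy exactly when the observer gives a constant probability to each formula in an infinite family. We show that finitely many formulas suffice for systems generated by an $n$-state probabilistic machine, even when the agents observe it asynchronously and supply inputs using history-dependent protocols. If no agent can be starved of observations, secrecy under all protocols is determined by one probability measure and by histories of total length at most $6n$. This holds both for the secrecy of an agent's state and for the secrecy of its protocol (probabilistic noninterference). If one further asynchronous stream is declassified, length $O(n^6)$ suffices, provided that the stream is almost surely finite or the protocols are eventually uniform. For rational transition probabilities, all these cases are decidable in deterministic polynomial time. Without the assumption on starvation, probabilistic noninterference is EXPTIME-complete. Secrecy of the state is undecidable with two declassified streams, and with one infinite declassified stream under arbitrary protocols.
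\end{abstract}

\section{Introduction}

A definition of perfect secrecy says that nothing one agent observes has any bearing on the state of another. \citet{HO} developed this idea for agents who interact over time, and proved that it has an exact counterpart in the logic of knowledge and probability. The version of their characterization that covers asynchronous probabilistic systems is their Theorem 4.10.\footnote{Numbered references to that paper follow its arXiv version.} Suppose that agent $j$ has perfect recall. Then $j$ maintains run-based probabilistic secrecy with respect to $i$ iff, for every fact $\phi$ that depends only on $j$'s local state, $i$'s probability that $\phi$ holds at some time in the run is the same at all points.

This characterization quantifies over infinitely many formulas and points. If the agents supply inputs, there are also infinitely many probability measures to consider, one for each choice of protocols. The same is true of Halpern and O'Neill's Theorem 6.11, which identifies the probabilistic noninterference of \citet{GS} with the secrecy of a protocol. They name efficient verification of the infinite family as an open direction. They also ask how their approach extends to \emph{declassification}, where a system is allowed to release some information.

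Subsequent work has produced efficient algorithms for synchronous observers. \citet{CF} check independence and a history-based form of noninterference for Markov chains in polynomial time. \citet{FKS} decide in polynomial time whether a controller who sees the whole state can influence the distribution of a trace. An asynchronous observer cannot be reduced to a synchronous one by supplying a blank whenever it sees nothing, since the blanks may reveal the secret (Example~\ref{ex:coin}).

In this paper we sharpen the characterization for finite-state systems, treating asynchrony, protocols and declassification together. Our main result, Theorem~\ref{thm:main}, concerns an $n$-state machine that delivers letters to an observer $i$, a protected agent $j$, and a declassified stream, each at its own pace. Call the machine \emph{fair} if no choice of protocols can withhold a possible observation forever with positive probability. For a fair machine that declassifies nothing, secrecy under all protocols is equivalent to a finite list of statements about histories of total length at most $6n$. These statements are evaluated in the single system where inputs are chosen by fair coins. With declassification the bound is $2048n^6$. Here we need either a fair machine whose declassified stream is almost surely finite, or protocols that eventually revert to fair coins. In all these cases secrecy is decidable in polynomial time if the probabilities are rational.

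The bound $6n$ is optimal up to a constant factor, and declassification forces a bound that is at least quadratic. The restrictions also matter. Without fairness we still obtain an exact characterization of probabilistic noninterference, but deciding it is EXPTIME-complete. Allowing arbitrary protocols together with an infinite declassified stream makes secrecy undecidable.

Section~\ref{sec:model} describes the systems. Section~\ref{sec:main} defines secrecy and states the main theorem, and Section~\ref{sec:limits} examines its assumptions. Earlier work, and the sources of our techniques, are discussed in Section~\ref{sec:related}. Section~\ref{sec:conc} lists some open questions. Examples and proofs are collected in the appendices.

\section{Machines and Multiagent Systems}\label{sec:model}

There are three agents $i$, $j$ and $d$, with finite alphabets $A$, $B$ and $C$. Agent $d$ is passive, and what it sees is regarded as declassified. We write $\eps$ for the empty word and $\pre$ for the prefix order.

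A \emph{machine} $\M$ has a set $Q$ of $n$ states, an initial state $q_0$, and finitely many transitions between states. Each transition \emph{delivers} at most one letter to each agent. There are two kinds of states.
\begin{itemize}
\item At a \emph{chance state}, the outgoing transitions have positive probabilities that sum to 1.
\item At a \emph{decision state} of agent $k\in\{i,j\}$, there are two outgoing transitions, and $k$ chooses between them. One delivers the answer $\yes$ to $k$ and the other delivers $\no$. These two letters are delivered to $k$ in no other way.
\end{itemize}
Inputs from a larger set can be spelled out as sequences of answers.

A \emph{run} is an infinite path from $q_0$, and a \emph{point} is a run together with a time. An agent's \emph{local state} at a point is the word delivered to it so far. Agents thus have perfect recall, but need not know the time. The complete words delivered to $i$, $j$ and $d$ in a run are denoted $X$, $Y$ and $Z$. Each may be finite or infinite. The machine is \emph{synchronous} if every transition delivers a letter to every agent whose alphabet is nonempty.

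A \emph{protocol} $\sigma_k$ assigns to each local state of $k$ the probability of answering $\yes$ if asked. We place no restriction on its memory or computability. A pair $\sigma=(\sigma_i,\sigma_j)$ determines a probability measure $\mu_\sigma$ on runs. The \emph{uniform} protocol has the constant value $1/2$, and a protocol is \emph{eventually uniform} if it has that value at all but finitely many local states. The \emph{uniform system} is the one in which both protocols are uniform. Its measure is denoted $\mu$, and expectations and covariances always refer to $\mu$.

A state is \emph{dead} for an agent if no transition delivering a letter to that agent can be reached from it. An agent is \emph{starved} in a run if it receives only finitely many letters although the run never visits a state that is dead for it. The machine is \emph{fair to} an agent if starvation of that agent has probability 0 under every $\mu_\sigma$. It is \emph{fair} if it is fair to all three. Under $\mu$ the machine is a finite Markov chain, so starvation has $\mu$-probability 0. Hence machines without decision states are fair, and so are synchronous machines. Finally, $\M$ \emph{releases nothing} if $C=\emptyset$, and has \emph{finite release} if $Z$ is almost surely finite under every $\mu_\sigma$.

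We need only a small part of the logic used by \citet{HO}. A formula is \emph{$j$-local} if its truth depends only on $j$'s local state. For $v\in B^*$, let $p_v$ be the $j$-local proposition that this state is $v$. The formula $\di\phi$ says that $\phi$ holds at some time in the current run, whether past, present or future. So $\di p_v$ holds iff $v\pre Y$. At a point of the uniform system where $i$'s local state is $u$, the term $\Pr_i(\di\phi)$ has the value $\mu(\di\phi\mid u\pre X)$.

\section{Secrecy in Finite-State Systems}\label{sec:main}

\subsection{Defining Secrecy}

When both agents have perfect recall, run-based probabilistic secrecy amounts to the independence of $X$ and $Y$ \citep[Proposition 4.7]{HO}. To permit declassification, we ask that $i$ learn nothing beyond what $Z$ reveals. Agent $j$ may wish to protect either its state or its protocol.

\begin{definition}
Fix a class of protocols.
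\begin{itemize}
\item Agent $j$ maintains \emph{state secrecy} under this class if $X$ and $Y$ are conditionally independent given $Z$ with respect to $\mu_\sigma$, for every pair $\sigma$ of protocols from the class.
\item Agent $j$ maintains \emph{protocol secrecy} under this class if, for all $\sigma_i,\sigma_j,\sigma'_j$ from the class and all $u\in A^*$, a single function of $Z$ is a version of both $\mu_{(\sigma_i,\sigma_j)}(u\pre X\mid Z)$ and $\mu_{(\sigma_i,\sigma'_j)}(u\pre X\mid Z)$.
\end{itemize}
\end{definition}

Suppose that $\M$ releases nothing. Then state secrecy is run-based probabilistic secrecy for each measure $\mu_\sigma$, with local states of probability 0 ignored. Protocol secrecy says that the distribution of $i$'s observations does not depend on $j$'s protocol. This is probabilistic noninterference, without the usual assumption of synchrony.

\subsection{Characterizing Secrecy by Finitely Many Formulas}

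Let $\one_u$ be the indicator of $u\pre X$. In the uniform system, the probability that $i$ would give to $\di\phi$ in local state $u$, if it were told $Z$, is
\[
{\Pr}_i^u(\di\phi\mid Z)=\frac{\Ex[\one_u\one_{\di\phi}\mid Z]}{\Ex[\one_u\mid Z]}.
\]
It is defined on almost every run with $u\pre X$.

\begin{definition}
The machine passes the \emph{state test} $(u,v)$ if
\[
{\Pr}_i^u(\di p_v\mid Z)={\Pr}_i^{\eps}(\di p_v\mid Z)
\]
on almost every run with $u\pre X$. It passes the \emph{choice test} $(u,v\yes)$ if, on almost every such run,
\[
{\Pr}_i^u(\di p_{v\yes}\mid Z)-{\Pr}_i^u(\di p_{v\no}\mid Z)
={\Pr}_i^\eps(\di p_{v\yes}\mid Z)-{\Pr}_i^\eps(\di p_{v\no}\mid Z).
\]
The \emph{length} of a test is the total length of its two words.
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\M$ be a machine with $n$ states. Put $L=6n$ if $\M$ releases nothing, and $L=2048n^6$ otherwise. The following are equivalent:
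\begin{itemize}
\item[(a)] Agent $j$ maintains state (resp., protocol) secrecy under eventually uniform protocols.
\item[(b)] $\M$ passes every state (resp., choice) test.
\item[(c)] $\M$ passes every state (resp., choice) test of length at most $L$.
\end{itemize}
If $\M$ is fair and has finite release, these are also equivalent to:
\begin{itemize}
\item[(d)] Agent $j$ maintains state (resp., protocol) secrecy under all protocols.
\end{itemize}
If the transition probabilities are rational, then (a)--(c) can be decided in deterministic time polynomial in the size of $\M$.
\end{theorem}

A machine without decision states has only one measure, so for such machines the theorem applies with no restriction on $Z$. If, in addition, nothing is released, the equivalence of (a) and (b) for state secrecy is essentially Halpern and O'Neill's Theorem 4.10. The following special case shows most directly how that theorem is strengthened.

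\begin{corollary}\label{cor:plain}
Let $\M$ be a fair machine with $n$ states that releases nothing. Call a point of the uniform system \emph{early} if $i$ has received at most $6n$ letters there.
\begin{itemize}
\item[(a)] Agent $j$ maintains run-based probabilistic secrecy with respect to $i$ under every pair of protocols iff, for each $v$ with $|v|\le 6n$, the value of $\Pr_i(\di p_v)$ is the same at all early points.
\item[(b)] Probabilistic noninterference holds iff $\Pr_i(\di p_{v\yes})=\Pr_i(\di p_{v\no})$ at all early points, for each $v$ with $|v|<6n$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $Z$ is constant, and $\mu(v\yes\pre Y)=\mu(v\no\pre Y)$. So each condition follows from Theorem~\ref{thm:main}(b) and implies Theorem~\ref{thm:main}(c).
\end{proof}

Part (b) says that no protocol lets $j$ signal to $i$ precisely when $j$'s coin tosses always look fair to $i$, even in hindsight and given $j$'s history before the toss. Example~\ref{ex:xor} illustrates this. Example~\ref{ex:lower} shows that $L$ must be at least $2n$ when nothing is released, and $\Omega(n^2)$ in general.

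Theorem~\ref{thm:main} is the conjunction of three propositions. The first removes the quantifier over protocols.

\begin{proposition}\label{pro:protocols}
Conditions (a) and (b) of Theorem~\ref{thm:main} are equivalent. If $\M$ is fair and has finite release, they are equivalent to (d). For protocol secrecy, fairness to $j$ is not needed.
\end{proposition}

\begin{proposition}\label{pro:short}
Condition (c) of Theorem~\ref{thm:main} implies condition (b).
\end{proposition}

\begin{proposition}\label{pro:alg}
For rational transition probabilities, condition (c) of Theorem~\ref{thm:main} can be decided in deterministic polynomial time.
\end{proposition}

Proposition~\ref{pro:short} is the central step. The three streams can drift arbitrarily far apart, so we cannot argue by induction on time. Moreover, a test is a statement about a limit along the prefixes of $Z$. We show that a test is passed iff a certain fixed operator is nilpotent on a vector space associated with the test. We then bound the order of the pole of an inverse Hankel matrix over a division ring. This bound shows that nilpotence for the short tests forces nilpotence for all of them.

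\section{Secrecy Under Weaker Assumptions}\label{sec:limits}

\subsection{Secrecy and Starvation}

In a machine that is not fair, $j$ may be able to signal by stalling forever. No test in the uniform system need detect this, because a fair coin does not stall forever. When nothing is released, it is the only kind of signal that the choice tests miss.

\begin{theorem}\label{thm:starve}
Let $\M$ be a machine with $n$ states that releases nothing. Agent $j$ maintains protocol secrecy under all protocols iff $\M$ is fair to $i$ and passes every choice test of length at most $6n$. For rational transition probabilities, deciding this property is EXPTIME-complete.
\end{theorem}

\subsection{Undecidable Forms of Secrecy}

Three natural extensions of the algorithm in Theorem~\ref{thm:main} are impossible. The last concerns the nonprobabilistic notion of \emph{run-based secrecy}, which requires every reachable local state of $i$ to share a run with every reachable local state of $j$.

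\begin{proposition}\label{pro:undec}
The following are undecidable for machines with rational transition probabilities:
\begin{itemize}
\item[(a)] state secrecy under all protocols, for fair machines that need not have finite release;
\item[(b)] conditional independence of $X$ and $Y$ given two separately timed declassified streams, for machines without decision states;
\item[(c)] nonprobabilistic run-based secrecy, for machines that have no decision states and release nothing.
\end{itemize}
\end{proposition}

Whether two given local states share a run is a reachability question. So (c) implies that, in the nonprobabilistic characterization \citep[Theorem 3.14]{HO}, no computable bound on the length of histories suffices.

\section{Related Work}\label{sec:related}

\subsection{Verifying Secrecy}

The closest work that we know is that of \citet{CF}. Their temporal logic can condition on finite and infinite traces of a Markov chain. Model checking is undecidable for the whole logic, but takes polynomial time for a fragment that expresses independence of projections and history-based noninterference. Their traces are synchronous, and the logic has no quantifier over protocols. Earlier, \citet{BDL} proved decidability for Markov chains of whether observations affect the probability of a given regular property, or of any sequential property. \Citet{MP} showed that model checking simple probabilistic formulas under perfect recall is undecidable, so a general model checker cannot be used for Halpern and O'Neill's logic. The view of declassification as conditional independence is developed, in a possibilistic program logic, by \citet{Violet}.

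Two known polynomial-time problems are instances of Theorem~\ref{thm:main}. \citet{CK} decide whether two labelled Markov chains have total variation distance 1. This is state secrecy when $X$ and $Y$ both consist of a random bit that selects the chain generating $Z$. \citet{FKS} decide whether all strategies in a labelled Markov decision process yield one prescribed trace distribution. The essential part of that problem is protocol secrecy for a synchronous machine in which $j$ sees the whole state. Our proof of Proposition~\ref{pro:undec}(a) adapts their undecidability proof for the converse refinement problem.

The nonprobabilistic counterpart of protocol secrecy is nondeducibility on strategies \citep{WJ}. \citet{CMZ} proved that it is EXPSPACE-complete for synchronous machines. By Theorem~\ref{thm:main}, the probabilistic notion is in P for synchronous machines.

\subsection{Sources of the Techniques}

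The use of a division ring to analyze several asynchronous tapes is due to \citet{HK}. Once Lemma~\ref{lem:rep} is available, a linear bound for machines that release nothing is a direct application of their method. Their theorem concerns series that are identically zero, and it does not cover the limiting condition that arises with declassification. Lemma~\ref{lem:spread} is the extension that we need. Equivalence of weighted automata with a fixed number of tapes was placed in randomized polynomial time by \citet{Worrell}, and in deterministic polynomial time by \citet{ACM}. We use the latter result as a subroutine.

The weights $\Lambda_i,\Lambda_j$ in Appendix~\ref{app:prot} are the realization weights of \citet{KMS}. Sums of square roots as a test for singularity go back to \citet{Kakutani}. Lemma~\ref{lem:rigid} is a form of the uniqueness of Gibbs measures for matrix products \citep{FK,Morris}, for which we give a direct counting proof. The Kronecker-product formulas for growth rates are standard \citep[see][]{BN}. Our analysis of starvation follows that of safety objectives under partial observation \citep{CDH}.

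\section{Conclusion}\label{sec:conc}

Under the hypotheses of Theorem~\ref{thm:main}, the quantifiers over formulas, points and protocols in the characterization of probabilistic secrecy can be replaced by finitely many short tests in one system. Several questions remain.
\begin{itemize}
\item \emph{The length of tests.} With declassification, the best bound lies between $\Omega(n^2)$ and $O(n^6)$. We do not know the right exponent.
\item \emph{Running time.} Our algorithm does not enumerate the tests, of which there are exponentially many, but its running time is a polynomial of high degree.
\item \emph{Infinite release.} Proposition~\ref{pro:undec}(a) concerns state secrecy. We have not settled the corresponding question for protocol secrecy.
\end{itemize}

\appendix

\section{Examples of Systems}

\begin{example}\label{ex:coin}
The machine secretly selects, with equal probability, a coin of bias $1/3$ or $2/3$. In each round it delivers one toss to $j$ and another to $d$. If $j$'s toss is heads, it also delivers a fresh toss to $i$. Given the bias, $X$, $Y$ and $Z$ are independent. Since $Z$ almost surely determines the bias, state secrecy holds. But $X$ and $Y$ are dependent given any finite prefix of $Z$. Moreover, if $i$ received a blank in each round in which it gets no toss, it could read off all of $Y$.
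\end{example}

\begin{example}\label{ex:xor}
This system is due to \citet{WJ}. In each round, $j$ is shown a random bit and gives an answer, and $i$ is shown their exclusive or (with $\yes$ read as 1). In the uniform system, $X$ is independent of the sequence of answers. However, when $i$'s local state is $1$, we have $\Pr_i(\di p_{0\yes})=1/2$ and $\Pr_i(\di p_{0\no})=0$. So the choice test $(1,0\yes)$ fails, and indeed $j$ can transmit any message it likes.
\end{example}

\begin{example}\label{ex:lower}
Take a path of $n$ states whose transitions deliver $0$ to both $i$ and $j$. The last state loops, delivering the same random bit to both. Nothing is released. State secrecy fails, but every state test with $|u|<n$ or $|v|<n$ is passed.

Next, let $k\ge2$. From its initial state, a machine silently selects a random bit $b$ and moves to the first state of a cycle of $k+b$ states. Each transition of the cycle delivers a tick to all three agents. At the last state of the cycle, with probability $1/2$, the machine instead delivers $b$ to $i$ and $j$ and enters a silent sink. There are $n=2k+3$ states. If $t$ ticks are delivered in all, then $k+b$ divides $t+1$. So $Z$ determines $b$ unless $k(k+1)$ divides $t+1$. This exception has positive probability for both values of $b$, and state secrecy fails. But if $|u|<k(k+1)$, the event $u\pre X$ is determined by $Z$, and likewise for $v$. Hence every failed test has length at least $2k(k+1)=\Omega(n^2)$.
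\end{example}

\section{Proofs for Section~\ref{sec:main}}

We treat the two kinds of test together. For state tests, let $t_v$ be the indicator of $v\pre Y$. For choice tests, let
\[
t_\eps=1,\qquad t_{v\yes}=\one[v\yes\pre Y]-\one[v\no\pre Y],
\]
and let $t_v=0$ for all other words $v$. In both cases, the test $(u,v)$ is passed iff
\begin{equation}\label{eq:cov}
\cov(\one_u,t_v\mid Z)=0\quad\text{almost surely.}
\end{equation}
In the case of choice tests, (\ref{eq:cov}) is automatic if $v$ does not end in $\yes$, and we count such pairs as passed tests.

\subsection{From Protocols to the Uniform System}\label{app:prot}

\begin{proof}[Proof of Proposition~\ref{pro:protocols}]
Let $\Lambda_j(v)$ be the product of a factor $2\sigma_j(v')$ for each prefix $v'\yes$ of $v$ and a factor $2(1-\sigma_j(v'))$ for each prefix $v'\no$. Define $\Lambda_i(u)$ in the same way. The $\mu_\sigma$-probability of a finite path that delivers $u$ to $i$ and $v$ to $j$ is $\Lambda_i(u)\Lambda_j(v)$ times its $\mu$-probability.

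If the protocols are eventually uniform, these weights are bounded and eventually constant along every run. Hence $\mu_\sigma$ has density $\Lambda_i(X)\Lambda_j(Y)$ with respect to $\mu$. By telescoping,
\begin{equation}\label{eq:tele}
\Lambda_j(Y)=1+\sum_v\Lambda_j(v)\,(2\sigma_j(v)-1)\,\bigl(\one[v\yes\pre Y]-\one[v\no\pre Y]\bigr),
\end{equation}
and the sum is finite. A similar formula holds for $\Lambda_i(X)$. For bounded $g$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\Ex_{\mu_\sigma}[g\mid Z]=\frac{\Ex[g\,\Lambda_i(X)\Lambda_j(Y)\mid Z]}{\Ex[\Lambda_i(X)\Lambda_j(Y)\mid Z]}\qquad\mu_\sigma\text{-almost surely.}
\end{equation}

\emph{State secrecy.} The prefix events, with the empty event, are closed under intersection and generate the $\sigma$-algebra of a stream. So (b) says that $X$ and $Y$ are conditionally independent given $Z$ under $\mu$, and (a) implies (b). Conversely, assume (b). For $g=\one_ut_v$, both the numerator and the denominator of (\ref{eq:bayes}) split into a factor for $X$ and a factor for $Y$. This gives (a).

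\emph{Protocol secrecy.} Assume (b). Both $\Lambda_i(X)$ and $\one_u\Lambda_i(X)$ are finite linear combinations of indicators $\one_{u'}$. By (\ref{eq:cov}) and (\ref{eq:tele}), they are conditionally uncorrelated with $\Lambda_j(Y)$. Thus (\ref{eq:bayes}) with $g=\one_u$ reduces to $\Ex[\one_u\Lambda_i(X)\mid Z]/\Ex[\Lambda_i(X)\mid Z]$, which does not involve $\sigma_j$. This gives (a).

Conversely, assume (a). Let $\sigma_i$ and $\sigma_j$ be uniform, and let $\sigma'_j$ differ from $\sigma_j$ only in having the value $3/4$ at $v$. The resulting density $1+t_{v\yes}/2$ is positive, so the two measures have the same null sets. By (\ref{eq:bayes}),
\[
\Ex[\one_u(1+t_{v\yes}/2)\mid Z]=\Ex[\one_u\mid Z]\;\Ex[1+t_{v\yes}/2\mid Z],
\]
which is (\ref{eq:cov}).

\emph{All protocols.} Clearly (d) implies (a). Suppose that $\M$ is fair and has finite release, and assume (a). Given $\sigma$, let $\sigma^m$ agree with $\sigma$ at local states of length less than $m$ and be uniform elsewhere. The measures $\mu_\sigma$ and $\mu_{\sigma^m}$ agree on the first $m$ steps.

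Let $W$ be an intersection of events of the forms $u\pre X$, $v\pre Y$ and $Z=z$, with $z$ finite. Each of these is settled once the relevant agent has received enough letters or a state dead for it has been reached. By fairness, this happens $\mu_\sigma$-almost surely. Since $|\mu_{\sigma^m}(W)-\mu_\sigma(W)|$ is at most the $\mu_\sigma$-probability that $W$ is unsettled at time $m$, we have $\mu_{\sigma^m}(W)\to\mu_\sigma(W)$.

For state secrecy, the identity
\[
\mu_\sigma(u\pre X,\,v\pre Y,\,Z=z)\,\mu_\sigma(Z=z)=\mu_\sigma(u\pre X,\,Z=z)\,\mu_\sigma(v\pre Y,\,Z=z)
\]
holds for each $\sigma^m$, and hence for $\sigma$. For protocol secrecy we similarly obtain, whenever $\sigma_i=\sigma'_i$,
\[
\mu_\sigma(u\pre X,\,Z=z)\,\mu_{\sigma'}(Z=z)=\mu_{\sigma'}(u\pre X,\,Z=z)\,\mu_\sigma(Z=z).
\]
This second identity does not involve $Y$, so it does not need fairness to $j$. As $Z$ is almost surely finite, the identities give (d).
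\end{proof}

\subsection{A Linear Representation}

From here on only $\mu$ matters, so $\M$ is a finite Markov chain. Let $\FF=\QQ$ if its probabilities are rational, and $\FF=\mathbb R$ otherwise.

We may assume that, from every state, all three streams are almost surely infinite. To arrange this, let each transition leaving a state that is dead for an agent deliver a new letter $\#$ to that agent. Almost surely, this appends $\#^\omega$ to finite streams and leaves infinite ones unchanged. So the $\sigma$-algebra of $Z$ is unchanged up to null sets. For $k\ge1$, the new indicator $\one_{u\#^k}$ almost surely equals $\one_u-\sum_{a\in A}\one_{ua}$, and the same holds for the state variables $t_{v\#^k}$. All other new $\one_u$ and $t_v$ are zero. Since (\ref{eq:cov}) is bilinear, for each $\ell$ the old machine passes all tests of length at most $\ell$ iff the new one does.

For $w\in C^*$, put $F(u,v,w)=\Ex\bigl[\one_u\,t_v\,\one[w\pre Z]\bigr]$ and
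\[
h_{u,v}(w)=F(u,v,w)F(\eps,\eps,w)-F(u,\eps,w)F(\eps,v,w).
\]

\begin{lemma}\label{lem:root}
The test $(u,v)$ is passed iff $\sum_{|w|=m}|h_{u,v}(w)|^{1/2}\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
The sum equals $\Ex\,|\cov(\one_u,t_v\mid Z_1\ldots Z_m)|^{1/2}$. By martingale convergence and bounded convergence, it tends to $\Ex\,|\cov(\one_u,t_v\mid Z)|^{1/2}$.
\end{proof}

Regard $A$ and $B$ as disjoint. Let $R$ be the ring of formal series over $\FF$ in their letters, where letters of $A$ commute with letters of $B$ and there are no other relations. Its monomials are the products $uv$, of degree $|u|+|v|$. A square matrix over $R$ is invertible if its constant term is. Put
\[
h(w)=\sum_{u,v}h_{u,v}(w)\,uv\in R.
\]
For any family of matrices $U_c$ indexed by $C$, we write $U_w=U_{c_1}\cdots U_{c_m}$ when $w=c_1\ldots c_m$.

For $S\subseteq\{i,j\}$, define an $n\times n$ matrix $M^S_c$ as follows. Its $(q,q')$ entry is the probability, starting from $q$, that the first transition delivering a letter to $d$ delivers $c$ and ends in $q'$, and that no agent in $S$ receives a letter up to and including that transition.

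\begin{lemma}\label{lem:rep}
Let $D=8n^2$. There are $D\times D$ matrices $G$, $G'$ and $G_c$ $(c\in C)$ over $R$ with entries of degree at most 2, and vectors $\lambda$ and $\xi'$ over $\FF$, such that $G$ and $G'$ have invertible constant terms and
\[
h(w)=\lambda H_w\xi,\qquad\text{where } H_c=G^{-1}G_c\text{ and }\xi=(G')^{-1}\xi'.
\]
The constant terms $\bar H_c$ of the $H_c$ are simultaneously block diagonal, with blocks of the form $M^S_c\otimes M^{S'}_c$, among them $M^\emptyset_c\otimes M^\emptyset_c$. If $\FF=\QQ$, the matrices $G,G',G_c$ and the vectors $\lambda,\xi'$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Fix $J\subseteq\{i,j\}$. We index vectors by pairs $(q,S)$ with $S\subseteq J$. Intuitively, $S$ contains the agents whose part of the test is still incomplete. Let $\eta^J_w(q,S)$ be the sum of $F_q(u,v,w)\,uv$ over the pairs in which $u\ne\eps$ iff $i\in S$, and $v\neq\eps$ iff $j\in S$. Here $F_q$ is $F$ for the machine started at $q$. Let $\alpha^J$ be the row vector with entry 1 at the indices $(q_0,S)$ and 0 elsewhere, and put $f^J(w)=\alpha^J\eta^J_w$. Then
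\begin{equation}\label{eq:h}
h(w)=f^{\{i,j\}}(w)f^{\emptyset}(w)-f^{\{i\}}(w)f^{\{j\}}(w).
\end{equation}

Let $\theta(b)=b$ for every letter $b\in A\cup B$, except that for choice tests we define $\theta$ on $B$ by $\theta(\yes)=\yes$, $\theta(\no)=-\yes$, and $\theta(b)=0$ otherwise. Consider a transition from $q$ to $q'$, and sets $S'\subseteq S$ such that it delivers a letter to every agent in $S\setminus S'$. Its \emph{weight} from $(q,S)$ to $(q',S')$ is the product of its probability, of $b$ for each letter $b$ delivered to an agent in $S'$, and of $\theta(b)$ for each letter $b$ delivered to an agent in $S\setminus S'$. Let $E_c$ be the matrix of total weights of transitions delivering $c$ to $d$. Let $E_0$ be the corresponding matrix for transitions delivering nothing to $d$. Row $(q,S)$ of these matrices has degree at most $|S|$.

Conditioning on the first transition gives $\eta^J_{cw}=E_0\eta^J_{cw}+E_c\eta^J_w$. It also gives $(I-E')\eta^J_\eps=\beta$. Here $E'$ is $E_0+\sum_cE_c$ with the rows $(q,\emptyset)$ replaced by zero, and $\beta$ is the indicator vector of those rows.

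The constant terms of $E_0$, $E_c$ and $E'$ are block diagonal in $S$. Block $S$ retains only transitions that deliver nothing to the agents in $S$. Since all streams are almost surely infinite, the powers of the constant terms of $E_0$ and $E'$ tend to 0. So $I-E_0$ and $I-E'$ are invertible, and
\[
f^J(w)=\alpha^J\,T^J_w\,(I-E')^{-1}\beta,\qquad\text{where }T^J_c=(I-E_0)^{-1}E_c .
\]
Block $S$ of the constant term of $T^J_c$ is $M^S_c$.

In each of the two products in (\ref{eq:h}), the entries of the matrices for the first factor commute with those for the second. The product is therefore represented by the Kronecker products of these matrices and vectors. Take the direct sum of the two representations, with a minus sign in the second half of $\lambda$. The dimension is $4n\cdot n+2n\cdot2n$, and the degrees are at most $2+0$ and $1+1$.
\end{proof}

\subsection{From Limits to Nilpotence}

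Let $\FF\langle C\rangle$ be the algebra of finite linear combinations of words over $C$. Functions on $C^*$ are extended linearly to it. By a \emph{module} $V$ we mean a finite-dimensional left module over this algebra, given by matrices $V_c$. We say that $V$ \emph{fades} if
\[
s_m(V)=\sum_{|w|=m}\|V_w\|^{1/2}\longrightarrow0 .
\]
This does not depend on the basis or the norm. For an operator norm we have $s_{m+m'}\le s_ms_{m'}$. So $V$ fades iff $\lim_m s_m^{1/m}<1$.

\begin{lemma}\label{lem:fade}
A module fades iff all its composition factors fade.
\end{lemma}

\begin{proof}
Let $V'$ be a submodule of $V$ and $V''=V/V'$. In a suitable basis, $V_w$ is block triangular with diagonal blocks $V'_w$ and $V''_w$. So $V'$ and $V''$ fade if $V$ does. Conversely, let $U_c$ be the off-diagonal block of $V_c$. The off-diagonal block of $V_w$ is the sum of $V'_{w'}U_cV''_{w''}$ over the factorizations $w=w'cw''$. As the square root is subadditive,
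\[
s_m(V)\le s_m(V')+s_m(V'')+K\sum_{k<m}s_k(V')\,s_{m-1-k}(V'')
\]
for a constant $K$. If $V'$ and $V''$ fade, they do so exponentially, and this tends to 0. Now use induction on the dimension.
\end{proof}

The annihilators of nonisomorphic simple modules are distinct maximal ideals. By the Chinese remainder theorem, some $e\in\FF\langle C\rangle$ acts as 0 on every composition factor of $\bar H$ that fades, and as the identity on every other composition factor. We call such an element a \emph{selector}.

\begin{lemma}\label{lem:nil}
Let $e$ be a selector and let $N\ge D(|u|+|v|+1)$. The test $(u,v)$ is passed iff $h_{u,v}(w\,e^Nw')=0$ for all $w,w'\in C^*$.
\end{lemma}

\begin{proof}
Put $g=h_{u,v}$ and $\ell=|u|+|v|$. Let $V$ be the span of the functions $w\mapsto g(ww')$, with the action $(c\cdot f)(w)=f(wc)$. An element $r\in\FF\langle C\rangle$ acts as 0 on $V$ iff $g(wrw')=0$ for all $w,w'$.

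Let $R_\ell$ be the quotient of $R$ obtained by discarding terms of degree greater than $\ell$. Make $R_\ell^D$ a module by letting $c$ act as $H_c$. Its filtration by degree has $\ell+1$ layers, each a direct sum of copies of $\bar H$. Send $p\in R_\ell^D$ to the function whose value at $w$ is the coefficient of $uv$ in $\lambda H_wp$. This is a module homomorphism, and it maps the submodule generated by $\xi$ onto $V$.

It follows that $V$ is finite-dimensional and that its composition factors are among those of $\bar H$. Since $e(e-1)$ annihilates each of these factors, $(e(e-1))^D$ annihilates $\bar H$. Hence $(e(e-1))^N$ annihilates $R_\ell^D$, and so annihilates $V$.

The entries of $V_w$ are linear combinations of finitely many functions $w\mapsto g(w''ww')$. Conversely, $g(w)$ is a linear combination of these entries. By Lemma~\ref{lem:root}, the test is therefore passed iff $V$ fades. By Lemma~\ref{lem:fade}, $V$ fades iff $e$ is nilpotent on $V$. If $e$ is nilpotent on $V$, then $e-1$ is invertible there, and so $e^N$ annihilates $V$. The converse is immediate.
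\end{proof}

\subsection{Short Tests Suffice}

We use the Malcev--Neumann theorem: the group algebra of an ordered group over a field $\FF$ embeds in a division algebra over $\FF$ \citep{Neumann}. A direct product of two free groups can be ordered. So the polynomials in $R$ lie in a division algebra $\KK$. Let $x$ be a central variable. The map $uv\mapsto(uv)x^{|u|+|v|}$ embeds $R$ in $\KK[[x]]$, and hence in the division ring $\KK((x))$. The \emph{order} of a matrix over $\KK((x))$ is the least exponent of $x$ occurring in it, or $\infty$ for the zero matrix.

\begin{lemma}\label{lem:degree}
Let $\Gamma$ be a matrix over $\KK[x]$ that is injective on polynomial column vectors. Suppose that its $k$th row has degree at most $d_k\ge0$. If $p$ is a column vector of order 0, then $\Gamma p$ has order at most $\sum_kd_k$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma p\equiv0\pmod{x^s}$. For $0\le m<s$, let $p_m$ be $x^mp$ with the terms of degree at least $s$ deleted. These $s$ vectors have distinct orders, so they are right linearly independent over $\KK$. By injectivity, so are the vectors $\Gamma p_m$. The $k$th entry of $\Gamma p_m$ is divisible by $x^s$ and has degree less than $s+d_k$. Thus the vectors $\Gamma p_m$ lie in a right $\KK$-space of dimension $\sum_kd_k$.
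\end{proof}

\begin{lemma}\label{lem:spread}
Let $L=4D^3=2048n^6$ and $f\in\FF\langle C\rangle$. Suppose that $h_{u,v}(wfw')=0$ for all $w,w'$ and all $u,v$ with $|u|+|v|\le L$. Then $h_{u,v}(wf^kw')=0$ for all $w,w',u,v$ and all $k>L+|u|+|v|$.
\end{lemma}

\begin{proof}
We work over $\KK((x))$, and may assume that $h\ne0$. The left spans of $\{\lambda H_w:|w|\le m\}$ increase with $m$, and once two consecutive spans agree they stay constant. So the words of length less than $D$ already give the full span. The same is true of the right span of the columns $H_w\xi$. Hence the Hankel matrix $(h(ww'))_{w,w'}$ has some rank $r\le D$, and it has an invertible $r\times r$ submatrix $\Omega=(h(w_aw'_b))_{a,b}$ whose words all have length less than $D$.

We claim that $\Omega^{-1}$ has order at least $-L$. We express the computation of $\Omega y$, for a column $y=(y_1,\ldots,y_r)$, as a linear system with auxiliary vectors of dimension $D$.
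\begin{itemize}
\item For each $b$, an equation $G'p-\xi'y_b=0$ defines $p=\xi y_b$. One equation of the form $Gp_{\rm new}-G_cp_{\rm old}=0$ for each letter of $w'_b$ then defines $H_{w'_b}\xi y_b$. This uses at most $D^2$ auxiliary vectors in all.
\item One more equation defines $p^*=\sum_bH_{w'_b}\xi y_b$.
\item At most $D(D-1)$ further equations define the vectors $H_{w_a}p^*$.
\end{itemize}
Let $\Gamma$ map $y$ and the auxiliary vectors to the left sides of these equations, followed by the $r$ scalars obtained by applying $\lambda$ to the vectors that stand for $H_{w_a}p^*$. It has at most $D(2D^2-D+1)+D\le2D^3$ rows, each of degree at most 2.

For each $y$ the equations have a unique solution, and $\Gamma$ maps it to $(0,\Omega y)$. Since $\Omega$ is invertible, $\Gamma$ is injective. If $y$ has order 0, the solution has entries in $\KK[[x]]$. So Lemma~\ref{lem:degree} shows that $\Omega y$ has order at most $L$. Now suppose that a column of $\Omega^{-1}$ has order $-s$, and let $y$ be $x^s$ times that column. Then $y$ has order 0 and $\Omega y$ has order $s$. Hence $s\le L$, proving the claim.

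For $g\in\FF\langle C\rangle$, put $\row(g)=(h(gw'_b))_b$ and $\col(g)=(h(w_ag))_a$. Every row of the Hankel matrix is a left combination of the $r$ selected rows, with coefficients determined by the $r$ selected columns. Thus
\[
h(gg')=\row(g)\,\Omega^{-1}\col(g').
\]
Let $\Omega_f=(h(w_afw'_b))_{a,b}$. Taking $g=w_af$ gives $\col(fg')=\Omega_f\Omega^{-1}\col(g')$. Therefore
\[
h(wf^kw')=\row(w)\,\Omega^{-1}\,(\Omega_f\Omega^{-1})^k\,\col(w').
\]
By hypothesis, $\Omega_f$ has order at least $L+1$. So the right side has order at least $k-L$, and its terms of degree less than $k-L$ vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:short}]
Suppose that all tests of length at most $L=2048n^6$ are passed. Let $e$ be a selector and put $f=e^{D(L+1)}$. By Lemma~\ref{lem:nil}, $f$ satisfies the hypothesis of Lemma~\ref{lem:spread}. So for any $(u,v)$ and all large $k$, we have $h_{u,v}(wf^kw')=0$ for all $w,w'$. By Lemma~\ref{lem:nil} again, the test $(u,v)$ is passed.

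Now suppose that $\M$ releases nothing. Then $Z$ is constant, and the test $(u,v)$ is passed iff $h_{u,v}(\eps)=0$. If some test fails, then
\[
h(\eps)=f^{\{i,j\}}(\eps)-f^{\{i\}}(\eps)f^{\{j\}}(\eps)\ne0 .
\]
For a scalar $y$, define vectors
\[
p=\eta^{\{i,j\}}_\eps y,\qquad p'=\eta^{\{j\}}_\eps y,\qquad p''=\eta^{\{i\}}_\eps\,(\alpha^{\{j\}}p')
\]
by means of the equations $(I-E')\eta^J_\eps=\beta$ from the proof of Lemma~\ref{lem:rep}. Let $\Gamma$ map $(y,p,p',p'')$ to the residuals of these equations, followed by $\alpha^{\{i,j\}}p-\alpha^{\{i\}}p''$. It maps the solution for $y$ to $(0,h(\eps)y)$, so it is injective. Row $(q,S)$ has degree at most $|S|$, so the row degrees sum to at most $4n+n+n$. Lemma~\ref{lem:degree}, with $y=1$, shows that $h(\eps)$ has a nonzero term of degree at most $6n$. This is a failed test of length at most $6n$.
\end{proof}

\subsection{The Algorithm}

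To compute a selector we must decide which simple modules fade. The next lemma lets us replace the exponent $1/2$ by one that can be handled algebraically. Call $\Phi:C^*\to[0,\infty)$ \emph{submultiplicative} if $\Phi(yy')\le\Phi(y)\Phi(y')$ for all words $y,y'$. For such a function and $p>0$, put
\[
\gamma_p(\Phi)=\lim_m\Bigl(\sum_{|w|=m}\Phi(w)^p\Bigr)^{1/m}.
\]
By Fekete's lemma, the limit exists and equals the infimum.

\begin{lemma}\label{lem:rigid}
Let $\Phi$ and $\Psi$ be submultiplicative, with $\Phi\le K\Psi$ for some constant $K$. Suppose that there are $\delta>0$ and $\tau$ such that, for all words $y,y'$, some word $z$ with $|z|\le\tau$ satisfies $\Psi(yzy')\ge\delta\Psi(y)\Psi(y')$. If $\gamma_p(\Phi)=\gamma_p(\Psi)>0$ for some $p>0$, then $\gamma_p(\Phi)=\gamma_p(\Psi)$ for all $p>0$.
\end{lemma}

\begin{proof}
It suffices to show that $\Psi\le K'\Phi$ on nonempty words, for some constant $K'$. Let $\gamma$ be the common value. Replace $\Phi(w)$ by $\gamma^{-|w|}\Phi(w)^p$, and likewise for $\Psi$. This preserves the hypotheses, with new constants, so we may assume that $p=\gamma=1$. Write $\Phi_m$ and $\Psi_m$ for the sums over words of length $m$. Then $\Phi_m\ge1$ for all $m\ge0$.

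Next,
\[
\delta\Psi_m\Psi_{m'}\le\sum_{k\le\tau}\Psi_{m+m'+k}\le\Bigl(\sum_{k\le\tau}\Psi_k\Bigr)\Psi_{m+m'}.
\]
So for some $b>0$ the sequence $b\Psi_m$ is supermultiplicative. Its growth rate is 1, and hence $b\Psi_m\le1$ for $m\ge1$. Enlarging $K$, we may assume that $\Phi_m,\Psi_m\le K$ for all $m$.

Fix a nonempty word $w$, and let $o(y)$ be the number of occurrences of $w$ as a factor of $y$. By submultiplicativity,
\[
\sum_{|y|=m}\Phi(y)\,o(y)\le mK^2\Phi(w).
\]
Call $y$ \emph{sparse} if $o(y)\le2K^2\Phi(w)|y|$. By Markov's inequality, the words of length $m$ that are not sparse have total $\Phi$-weight at most $1/2$. (If $m\Phi(w)=0$, their weight is 0.) So the sparse words of each length have total $\Phi$-weight at least $1/2$.

For each pair of sparse words with $|y|+|y'|=m$, choose $z,z'$ of length at most $\tau$ such that $\hat y=yzwz'y'$ satisfies $\Psi(\hat y)\ge\delta^2\Psi(y)\Psi(w)\Psi(y')$. Let $\Sigma$ be the sum of $\Psi(\hat y)$ over all these pairs. Then
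\[
\Sigma\ge(m+1)\,\delta^2\Psi(w)/(4K^2).
\]
On the other hand, $o(\hat y)\le2K^2\Phi(w)m+2|w|+2\tau$. The pair $(y,y')$ is determined by $|z|$, $|z'|$, the word $\hat y$, and one occurrence of $w$ in it. For fixed $|z|$ and $|z'|$, the length of $\hat y$ is fixed. Hence
\[
\Sigma\le(\tau+1)^2K\bigl(2K^2\Phi(w)m+2|w|+2\tau\bigr).
\]
Dividing by $m$ and letting $m\to\infty$ gives $\Psi(w)\le8(\tau+1)^2K^5\delta^{-2}\Phi(w)$.
\end{proof}

We use three known algorithms, each running in deterministic polynomial time.
\begin{itemize}
\item[(A1)] Given a finite-dimensional associative algebra over $\QQ$ by structure constants, one can compute its radical and the decomposition of the semisimple quotient into simple two-sided ideals \citep{FR85}.
\item[(A2)] One can decide whether two labelled Markov chains with rational probabilities give the same probability to every finite word \citep{Tzeng}.
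\item[(A3)] For fixed $k$, one can decide whether two $k$-tape automata with rational weights give the same weight to every tuple of words \citep{ACM}.
\end{itemize}

\begin{lemma}\label{lem:selector}
If $\FF=\QQ$, a selector can be computed in polynomial time, as an explicit linear combination of words.
\end{lemma}

\begin{proof}
The matrix $\sum_cM^\emptyset_c$ is stochastic. The module $M^\emptyset$ is block triangular, with one diagonal block for the transient states of this matrix and one block $U^\kappa$ for each recurrent class $\kappa$. Call these blocks, and the modules $M^S$ with $S\ne\emptyset$, \emph{basic}. By Lemma~\ref{lem:rep}, each composition factor of $\bar H$ occurs in $U\otimes U'$ for some basic $U$ and $U'$.

For basic $U$, the sums $\sum_{|w|=m}\|U_w\|$ are bounded. Unless $U$ is some $U^\kappa$, they tend to 0, because the chain almost surely leaves the transient states and almost surely delivers letters to $i$ and $j$. By the Cauchy--Schwarz inequality, $U\otimes U'$ fades unless it has the form $U^\kappa\otimes U^{\kappa'}$.

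Let $\nu_\kappa(w)$ be the probability that $w\pre Z$ when the chain starts in the stationary distribution of $\kappa$. Let $\Psi(w)$ be the sum of the entries of $U^\kappa_w$. These two functions are within constant factors of each other.

Suppose that $\nu_\kappa(w_0)\ne\nu_{\kappa'}(w_0)$ for some $w_0$. By the ergodic theorem for finite Markov chains, the frequency of $w_0$ has different limits under the two measures. So there are sets $W_m\subseteq C^m$ with $\nu_\kappa(W_m)\to1$ and $\nu_{\kappa'}(W_m)\to0$. Applying Cauchy--Schwarz on $W_m$ and on its complement shows that $\sum_{|w|=m}(\nu_\kappa(w)\nu_{\kappa'}(w))^{1/2}\to0$. Thus $U^\kappa\otimes U^{\kappa'}$ fades.

Suppose instead that $\nu_\kappa=\nu_{\kappa'}$. Let $V$ be a direct sum of one or more copies of a composition factor of $U^\kappa\otimes U^{\kappa'}$. Put $\Phi(w)=\|V_w\|^{1/2}$, using an operator norm. Then $\Phi$ and $\Psi$ are submultiplicative, and $\Phi\le K\Psi$ for some $K$. All entries of $\sum_{|z|<n}U^\kappa_z$ are positive, which gives the remaining hypothesis of Lemma~\ref{lem:rigid} with $\tau=n$. Also $\gamma_1(\Psi)=1$, and therefore $\gamma_4(\Psi)>0$. So $V$ fails to fade iff $\gamma_1(\Phi)=\gamma_1(\Psi)$, and this holds iff $\gamma_4(\Phi)=\gamma_4(\Psi)$.

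Writing $\rho$ for the spectral radius, the last equation is
\begin{equation}\label{eq:radii}
\rho\Bigl(\sum_cV_c\otimes V_c\Bigr)=\rho\Bigl(\sum_c(U^\kappa_c)^{\otimes4}\Bigr).
\end{equation}
Indeed, $\sum_{|w|=m}\Psi(w)^4$ is the sum of the entries of the $m$th power of the nonnegative matrix on the right. For the left side, use the Frobenius norm. Then $\sum_{|w|=m}\|V_w\|^2$ is a fixed linear function of $(\sum_cV_c\otimes V_c)^m$, and is also at least the norm of that matrix. Gelfand's formula applies in both cases.

In summary, a composition factor of $\bar H$ fails to fade iff, for some $\kappa,\kappa'$ with $\nu_\kappa=\nu_{\kappa'}$, it occurs in $U^\kappa\otimes U^{\kappa'}$ and satisfies (\ref{eq:radii}).

It remains to check this criterion efficiently. Let $\mathcal A$ be the algebra spanned by the matrices $\bar H_w$. By repeatedly multiplying by generators, find a basis of it consisting of matrices $\bar H_w$ with $|w|<D^2$. Use (A1) to find the simple components $\mathcal A_1,\ldots,\mathcal A_k$ of its semisimple quotient. Lift the identity of each $\mathcal A_t$ to a combination $e_t$ of the basis words.

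Under left multiplication, $\mathcal A_t$ is a direct sum of copies of one simple module, so we may use it as $V$ in (\ref{eq:radii}). Every composition factor of $\bar H$ is one of these simple modules. The element $e_t$ acts as the identity on the $t$th of them and as 0 on the others. Hence the $t$th occurs in $U^\kappa\otimes U^{\kappa'}$ iff $e_t$ has nonzero trace there.

The equality $\nu_\kappa=\nu_{\kappa'}$ is decided by (A2). For a real matrix $P$, the number $\rho(P)^2$ is the largest real eigenvalue of $P\otimes P$. So (\ref{eq:radii}) compares the largest real roots of two rational polynomials of polynomial size, which takes polynomial time. The sum of the $e_t$ that meet the criterion is a selector.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:alg}]
Compute a selector $e$, and put $N=D(L+1)$. By Lemma~\ref{lem:nil}, condition (c) holds iff $h_{u,v}(we^Nw')=0$ for all $w,w'$ and all $u,v$ with $|u|+|v|\le L$.

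Treat $C\cup\{\$\}$, where $\$$ is new, as a third alphabet whose letters commute with those of $A$ and $B$. Write $P^*=\sum_{k\ge0}P^k$, and let $H_e$ be the combination of the matrices $H_w$ given by $e$. In the series
\[
\Xi=\lambda\Bigl(\sum_cc\,H_c\Bigr)^{*}\;\$\;H_e^{\,N}\Bigl(\sum_cc\,H_c\Bigr)^{*}\xi,
\]
the coefficient of $(u,v,w\$w')$ is $h_{u,v}(we^Nw')$. All other coefficients are zero.

Each of $G^{-1}$ and $(G')^{-1}$ has the form $P^*P_0$, where $P_0$ is a rational matrix and $P$ has degree at most 2 and no constant term. So $\Xi$ is given by an expression of polynomial length, built from explicit matrices by sums, products and stars. Apply the usual translation of expressions into automata, with $D$ states for each node. The result is a three-tape weighted automaton for $\Xi$ of polynomial size.

Every cycle of this automaton reads a letter, so its empty transitions can be eliminated in polynomial time. Take its product with a counter that rejects once $|u|+|v|$ exceeds $L$. Condition (c) holds iff the resulting automaton is equivalent to the zero automaton, and (A3) decides this.
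\end{proof}

\section{Proofs for Section~\ref{sec:limits}}

In this appendix, machines are not padded with $\#$.

\begin{proof}[Proof of Theorem~\ref{thm:starve}]
A machine that releases nothing is fair to $d$ and has finite release. By Propositions~\ref{pro:protocols} and~\ref{pro:short}, the two conditions are sufficient and the tests are necessary.

\emph{Fairness is necessary.} Let $N_u$ be the event that $X=u$ and $i$ is starved. Suppose that $\mu_\sigma(N_u)>0$. By the formula for path probabilities in Appendix~\ref{app:prot}, this probability is $\Lambda_i(u)$ times the one obtained when $i$ is uniform. So we may take $\sigma_i$ to be uniform. In the same way, for finite $v$,
\[
\mu_\sigma(N_u,\,Y=v)=\Lambda_j(v)\,\mu(N_u,\,Y=v)=0 .
\]
Thus $Y$ is almost surely infinite on $N_u$.

Let $\sigma^m$ be the truncation defined in Appendix~\ref{app:prot}. Let $T_m\ge m$ be the first time at which $j$ has received $m$ letters. The measures $\mu_\sigma$ and $\mu_{\sigma^m}$ agree up to time $T_m$. Consider three events:
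\begin{itemize}
\item $W$: the word $X$ properly extends $u$;
\item $W_m$: the local state of $i$ at time $m$ properly extends $u$;
\item $W'_m$: the time $T_m$ is finite, and at that time $i$'s local state is $u$ and the machine's state is not dead for $i$.
\end{itemize}
The events $W_m$ and $W'_m$ are disjoint. There is $\delta>0$ such that, from any state not dead for $i$, uniform protocols deliver a letter to $i$ with probability at least $\delta$. Hence
\[
\mu_{\sigma^m}(W)\ge\mu_\sigma(W_m)+\delta\,\mu_\sigma(W'_m).
\]
Almost every run of $N_u$ lies in $W'_m$ for all large $m$. So $\liminf_m\mu_{\sigma^m}(W)\ge\mu_\sigma(W)+\delta\mu_\sigma(N_u)$. The distribution of $X$ therefore depends on $j$'s protocol.

\emph{Membership in EXPTIME.} By Proposition~\ref{pro:alg}, it suffices to decide fairness to $i$. Call a transition \emph{bad} if it delivers a letter to $i$ or enters a state dead for $i$. Then $i$ is starved iff only finitely many bad transitions occur. Call a state \emph{safe} if, when the machine is started there, some protocol for $j$ almost surely avoids bad transitions. The protocol of $i$ is irrelevant here, since every decision of $i$ is a bad transition.

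If a reachable state is safe, fix a path to it, and let $v$ be the word that this path delivers to $j$. Let $i$ be uniform, and let $j$ be uniform until its local state is $v$ and then follow the safe protocol. This starves $i$ with positive probability.

Suppose that no reachable state is safe. The protocols of $j$ form the compact space $[0,1]^{B^*}$. The probability of a bad transition within $t$ steps is continuous on this space and nondecreasing in $t$. So there are $t$ and $\delta>0$ for which it is at least $\delta$, from every reachable state and for every protocol. Bad transitions then occur infinitely often almost surely, and $\M$ is fair to $i$.

Safety is decided by a game whose positions are sets of states, closed under transitions that deliver nothing to $j$. At a position, $j$ picks an answer. The \emph{available} transitions are those that leave a state of the set and do not deliver the other answer to $j$. If one of them is bad, $j$ loses. Otherwise the opponent picks a letter that some available transition delivers to $j$, and play moves to the closure of the targets of those transitions. If there is no such letter, $j$ wins.

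A position is exactly the set of states consistent with $j$'s history. A strategy that never loses is thus a safe deterministic protocol. Conversely, a safe protocol yields such a strategy by always choosing an answer of positive probability. So $q$ is safe iff $j$ can avoid losing from the closure of $\{q\}$. There are at most $2^n$ positions, and the game can be solved in exponential time.

\emph{Hardness.} Consider a finite game in which a player repeatedly picks an action, an opponent picks a successor state allowed by that action, and the player receives an observation of that state. Deciding whether the player has an observation-based strategy that surely avoids a given set of states is EXPTIME-complete \citep{Reif,BD}.

We build a machine that plays this game repeatedly. In each round, with probability $1/2$, it restarts the game. Otherwise $j$ spells out an action or resigns, and the machine picks an allowed successor uniformly and delivers its observation to $j$. If $j$ resigns or a forbidden state is reached, the machine delivers the letter $!$ to $i$ and restarts. Every restart is announced to $j$.

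If the player has a winning strategy, then $j$ can ensure that $X=\eps$, and can also ensure that $X\neq\eps$ almost surely by resigning. So protocol secrecy fails. Otherwise every protocol has a positive probability of producing $!$ before the next restart. By compactness, as above, this probability is bounded away from 0. Then $X={!}^\omega$ almost surely under all protocols, and protocol secrecy holds. Since EXPTIME is closed under complement, this proves hardness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:undec}]
In (a) and (b), the machine first delivers a random bit $b$ to both $i$ and $j$, and delivers nothing more to $i$. Then $X$ and $Y$ are conditionally independent iff the declassified information almost surely determines $b$.

(a) Let $P(w)$ be the probability that a given probabilistic automaton accepts $w$. It is undecidable whether $P(w)>1/2$ for some $w$ \citep{Paz}. Our machine runs forever in rounds. In each round it generates a random word $w$ of geometrically distributed length, giving every word positive probability. It delivers $w$ and an end marker to $j$ and $d$, and then delivers a verdict to $d$. If $b=0$, the verdict is a fair coin. If $b=1$, the machine simulates the automaton on $w$ as the word is generated. The verdict is ``accept'' if the automaton accepts, and is chosen by $j$ otherwise. This machine is fair.

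If $P(w)\le1/2$ for all $w$, let $j$ choose ``accept'' with probability $(1/2-P(w))/(1-P(w))$. Then $Z$ is independent of $b$, and state secrecy fails. Suppose instead that $P(w_0)>1/2$, and consider the frequency of ``accept'' among the rounds with word $w_0$. Almost surely it tends to $1/2$ if $b=0$, and has lower limit at least $P(w_0)$ if $b=1$, whatever the protocol. So $Z$ determines $b$, and state secrecy holds.

(b) Let the morphisms $g_0,g_1$ be an instance of Post's correspondence problem. The machine generates a random nonempty finite word $w$, giving every such word positive probability. It delivers $w$ to one declassified stream and $g_b(w)$ to the other. The two streams almost surely determine $b$ iff no nonempty $w$ has $g_0(w)=g_1(w)$.

(c) It is undecidable whether a nondeterministic two-tape automaton accepts every pair in $A_0^*\times B_0^*$ \citep{FR68}. Given such an automaton and a new letter $\$$, let the machine select one of three branches at random.

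The first branch follows the edges of the automaton at random, delivering the two tapes to $i$ and $j$. At any state it may move to a silent sink. At an accepting state it may also deliver $\$$ to both agents and move to the sink. The second branch can deliver any word of $A_0^*\$$ to $i$ together with any word of $B_0^*$ to $j$. The third can deliver any word of $A_0^*$ to $i$ together with any word of $B_0^*\$$ to $j$.

The reachable local states are those in $A_0^*\cup A_0^*\$$ and $B_0^*\cup B_0^*\$$. By the last two branches, every pair of them shares a run, except possibly pairs $(u\$,v\$)$. Such a pair shares a run iff the automaton accepts $(u,v)$.
\end{proof}

\end{document}
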